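\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{Theorem}{{\bf Theorem}}
\newtheorem{Lemma}{{\bf Lemma}}
\newtheorem{Corollary}{{\bf Corollary}}
\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\WAIC}{\mathrm{WAIC}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\title{A Short Proof of the Asymptotic Equivalence\\
of Bayes Cross Validation and WAIC\\
in Singular Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a singular statistical model, the posterior distribution need not be
asymptotically normal. Watanabe proved two theorems that hold nevertheless.
First, the Bayes cross-validation loss and the widely applicable information
criterion differ by $O_p(n^{-3/2})$, and by $O_p(n^{-2})$ at inverse temperature
one. Second, at that temperature, the cross-validation and generalization errors
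add up to $2\lambda/n+o_p(1/n)$, where $\lambda$ is the real log canonical
threshold. His proofs rest on an analysis of the random likelihood on a
resolution of singularities. We give a short proof of both theorems, under the
same assumptions and for every inverse temperature, on the original parameter
space. The main step puts the log density ratios into a Hilbert space whose
elements satisfy $|h(w)|\le\|h\|\sqrt{K(w)}$, where $K$ is the excess log loss.
Resolution of singularities enters only through the classical expansion of a
deterministic Laplace integral, whose leading exponent is $\lambda$.
\end{abstract}

\section{Introduction}

Mixtures, neural networks, and other models with hidden structure are singular:
different parameters give the same distribution, and the Fisher information
degenerates. The classical equivalence between cross-validation and AIC
\cite{Stone} depends on a quadratic approximation of the log likelihood, which
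is unavailable for such models.

Watanabe \cite{W} found the Bayesian counterpart. His first theorem identifies
leave-one-out cross-validation with the widely applicable information criterion
(WAIC) to high order. His second relates it to the generalization error through
the real log canonical threshold. The arguments printed in \cite{W} are brief
because Lemmas 1 and 3 of that paper import the posterior moment bounds and the
limit theorems from \cite{Book09,States,Unreal,Renorm}. In the singular case
these are obtained by pulling the model back to a resolution of singularities,
dividing the log density ratio by a monomial, constructing an empirical process
on the resolved manifold, and estimating random integrals chart by chart. The
later expositions \cite{Book18,Survey} use the same construction, and recent
work such as \cite{Kariya} still quotes the moment bound from \cite{W}. We know
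of no earlier proof that avoids it.

In this paper we prove both theorems without that construction and without
quoting any statistical result of singular learning theory. Three observations
replace it. First, Krull's intersection theorem and the uniform boundedness
principle give one inequality that controls both a single observation and the
fluctuation of the whole sample. Second, this inequality bounds all posterior
moments by a ratio of two deterministic integrals. Third, the relevant posterior
averages converge term by term in an exponential series, after which
l'H\^opital's rule produces $\lambda$. The theorems, and the Taylor expansion
that reduces the first one to a cumulant bound, are Watanabe's. Our contribution
is the proof of the estimates and limits behind them.

Section 2 gives the setting and the classical results that we use, and Section 3
defines cross-validation. Section 4 contains all the proofs. Section 5 compares
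them with earlier work, and Section 6 concludes.

\section{Bayes Learning Theory}

This section fixes the setting, which is that of \cite{W}.

\subsection{Framework of Bayes Learning}

Let $X,X_1,X_2,\dots$ be independent with common density $q$ on $\RR^N$. We are
given a model $p(x|w)$, a prior density $\varphi$ on $W\subset\RR^d$, and an
inverse temperature $0<\beta<\infty$. The symbols $\EE_w$ and $\Var_w$ denote
mean and variance under the posterior, whose density is proportional to
$\varphi(w)\prod_{i=1}^n p(X_i|w)^\beta$. We write $\EE_X$ for expectation over
$X$ alone and $\EE$ for expectation over all samples. The generalization loss,
training loss, functional variance, and WAIC are
\begin{align*}
B_gL(n)&=-\EE_X\log\EE_w[p(X|w)],&
B_tL(n)&=-\frac1n\sum_{i=1}^n\log\EE_w[p(X_i|w)],\\
V(n)&=\sum_{i=1}^n\Var_w[\log p(X_i|w)],&
\WAIC(n)&=B_tL(n)+\frac\beta nV(n).
\end{align*}

\subsection{Notation}

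The log loss $-\EE_X\log p(X|w)$ is assumed to attain its minimum $L_0$, and all
minimizers are assumed to give the same density $p_0$, which may differ from
$q$. Put
\[
f(x,w)=\log\frac{p_0(x)}{p(x|w)},\qquad K(w)=\EE_Xf(X,w),\qquad
L_n=-\frac1n\sum_{i=1}^n\log p_0(X_i).
\]
Thus $K\ge0$ on $W$, and $W_0=\{w\in W;K(w)=0\}$ is the set of minimizers. The
generalization error is $B_g(n)=B_gL(n)-L_0$.

We write $R_n=O_1(r_n)$ if $\EE|R_n|=O(r_n)$, and define $o_1$ in the same way.
These imply $O_p$ and $o_p$, respectively. Constants $C$ may change from line to
line, but never depend on $n$ or on the variable $t$ below.

\subsection{Assumptions and Classical Results}

\noindent{\bf Assumptions.} Analytic means analytic on a neighborhood of $W$.\\
(1) $W$ is compact, has nonempty interior, and is defined by finitely many
analytic inequalities $\pi_j(w)\ge0$.\\
(2) $\varphi=\varphi_1\varphi_2$, with $\varphi_1\ge0$ analytic and
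$\varphi_2>0$ smooth.\\
(3) $w\mapsto f(\cdot,w)$ is analytic with values in $L^s(q)$, for some
$s\ge8$.\\
(4) There are $\epsilon,c>0$ such that $K(w)\ge c\,\EE_X[f(X,w)^2]$ whenever
$w\in W$ and $K(w)\le\epsilon$.

\medskip
Since $\EE_X[f(X,w)^2]$ is bounded on $W$, assumption (4) gives
\begin{equation}\label{eq:var}
\EE_X[f(X,w)^2]\le CK(w)\qquad(w\in W).
\end{equation}

\noindent{\bf Definition.} The {\it real log canonical threshold} is the number
$\lambda>0$ such that $-\lambda$ is the largest pole of the meromorphic
continuation of $\int_WK(w)^z\varphi(w)dw$.

\medskip\noindent{\bf Remark.} As is implicit in \cite{W}, the set $W_0$ is
understood to meet the support of the prior, since otherwise there is no pole,
and to have prior mass zero. If $W_0$ has positive mass, the expansion (A) below
acquires a constant term, and our proofs apply unchanged with $\lambda=0$.

\medskip
Besides elementary analysis and the uniform boundedness principle, we use the
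following three classical results.

\medskip\noindent{\bf (A) Laplace integrals} (\cite{AGV}; for the present $W$
and $\varphi$, \cite[Theorem 2.10]{Lin}). For analytic $\psi$, the integral
$\int_W\psi e^{-tK}\varphi\,dw$ has an asymptotic expansion as $t\to\infty$ in
the functions $t^{-\mu}(\log t)^j$, where $0\le j<d$ and $\mu$ runs through a
sequence of positive rationals tending to infinity. For $\psi=1$,
\begin{equation}\label{eq:Z}
Z(t):=\int_We^{-tK}\varphi\,dw\sim c_0\,t^{-\lambda}(\log t)^{m-1}
\end{equation}
with $c_0>0$ and an integer $m\ge1$. (The cited theorem treats nonnegative
amplitudes. For general $\psi$, write $\psi=(\psi+M)-M$ with a large constant
$M$.)

\medskip\noindent{\bf (B) Krull's intersection theorem} \cite{AM,Ruiz}. The ring
$\mathcal O$ of real analytic germs at a point is a Noetherian local ring. If
$\mathfrak m$ is its maximal ideal, every ideal $I$ therefore satisfies
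$I=\bigcap_k(I+\mathfrak m^k)$.

\medskip\noindent{\bf (C) Convergence in law} (\cite[Chapter 10]{LT},
\cite[Theorem 18.11]{vdV}). If $\eta_i$ are independent, identically
distributed, centered, and square integrable in a separable Hilbert space, then
$n^{-1/2}\sum_{i=1}^n\eta_i$ converges in law. If $\xi_n\to\xi$ in law, and
measurable maps $T_n,T$ satisfy $T_n(h_n)\to T(h)$ whenever $h_n\to h$, then
$T_n(\xi_n)\to T(\xi)$ in law.

\section{Bayes Cross-validation}

Let $\EE_w^{(i)}$ be the posterior mean computed without $X_i$. The
cross-validation loss and error are
\[
C_vL(n)=-\frac1n\sum_{i=1}^n\log\EE_w^{(i)}[p(X_i|w)],\qquad
C_v(n)=C_vL(n)-L_n.
\]
Deleting $X_i$ multiplies the unnormalized posterior by $p(X_i|w)^{-\beta}$, so
\begin{equation}\label{eq:loo}
\EE_w^{(i)}[p(X_i|w)]
=\frac{\EE_w[p(X_i|w)^{1-\beta}]}{\EE_w[p(X_i|w)^{-\beta}]}.
\end{equation}
Since $X_i$ is independent of the other samples, we also have
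\begin{equation}\label{eq:unbiased}
\EE[C_v(n)]=\EE[B_g(n-1)].
\end{equation}

\section{Main Results}

We first construct the Hilbert space and use it to bound the functional
cumulants. This proves Theorem \ref{T1}. One more lemma, about deterministic
integrals, then leads to Theorem \ref{T2}.

\subsection{A Hilbert Space of Log Density Ratios}

\begin{Lemma}\label{L1}
There is a separable Hilbert space $H$ of analytic functions such that
\begin{equation}\label{eq:key}
|h(w)|\le\|h\|\sqrt{K(w)}\qquad(h\in H,\ w\in W),
\end{equation}
and a version of $f$ such that $f_x=f(x,\cdot)$ lies in $H$ for $q$-almost every
$x$, with $\EE\|f_X\|^s<\infty$.
\end{Lemma}

\noindent(Proof) By assumption (3), $W$ is covered by finitely many open cubes
$Q_j$, with centers $w_j$ and half-sides $\rho_j$, on which
\[
f(x,w)=\sum_\gamma c_{j\gamma}(x)\Bigl(\frac{w-w_j}{\rho_j}\Bigr)^\gamma,
\qquad\sum_{j,\gamma}\|c_{j\gamma}\|_{L^s(q)}<\infty.
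\]
Let $H_0$ consist of the real functions on $\bigcup_jQ_j$ that have an expansion
in these monomials on each $Q_j$ with square summable coefficients. Give it the
$\ell^2$ inner product $(\cdot,\cdot)$ of the coefficients. By the
Cauchy--Schwarz inequality, the value and the derivatives of such a series at a
point depend continuously on its coefficients. In particular, agreement on
overlaps is a closed condition, and $H_0$ is a separable Hilbert space.

We have $\sum|c_{j\gamma}|\in L^s(q)$, and for almost every $x$ the displayed
series agree at all rational points of the overlaps. They thus define
$f_x\in H_0$ with $\EE\|f_X\|^s<\infty$. By Fubini's theorem, using this version
almost surely changes no posterior integral.

Let $H$ be the closure in $H_0$ of the linear space of functions
\[
h_u=\EE_X[u(X)f_X],\qquad u\in L^2(q).
\]
If $e\perp H$, the choice $u(x)=(e,f_x)$ gives $\EE[(e,f_X)^2]=(e,h_u)=0$. By
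separability, $f_X\in H$ almost surely. Moreover, (\ref{eq:var}) and the
Cauchy--Schwarz inequality give $|h_u|\le C_u\sqrt K$ on $W$.

We extend this bound to an arbitrary $h\in H$. Fix $w\in W$, and let $I$ be the
ideal generated by the germs at $w$ of all the $h_u$. For each $k$, the Taylor
polynomial map $H_0\to\mathcal O/\mathfrak m^k$ is continuous. Its target is
finite dimensional, so the image of $I$ in it is closed. Hence the germ of $h$
lies in $I+\mathfrak m^k$ for every $k$, and by (B) it lies in $I$. Near $w$,
then, $h$ is a finite combination of the $h_u$ with analytic coefficients. Since
$W$ is compact, $|h|\le C_h\sqrt K$ on $W$.

The continuous linear functionals $h\mapsto h(w)/\sqrt{K(w)}$, for
$w\in W\setminus W_0$, are therefore pointwise bounded on $H$. By the uniform
boundedness principle, their norms are bounded. Multiplying the norm of $H$ by a
constant gives (\ref{eq:key}). (Q.E.D.)

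\medskip\noindent{\bf Definition.} For $t>0$ and $h\in H$, let
$\la\,\cdot\,\ra_{t,h}$ be the mean under the probability density
\[
\frac{\exp(-tK(w)+\sqrt t\,h(w))\,\varphi(w)}{Z(t,h)}
\]
on $W$, where $Z(t,h)$ is the normalizing constant. Thus $Z(t,0)=Z(t)$.

\medskip
The posterior belongs to this family. Indeed, $K=\EE f_X\in H$, and with
\[
t=\beta n,\qquad\xi_n=\sqrt{\beta/n}\,\sum_{i=1}^n(K-f_{X_i})\in H,
\]
we have
\begin{equation}\label{eq:post}
\beta\sum_{i=1}^nf_{X_i}=tK-\sqrt t\,\xi_n,\qquad
\EE_w[\,\cdot\,]=\la\,\cdot\,\ra_{t,\xi_n}.
\end{equation}
Also,
\begin{equation}\label{eq:xi}
\sup_n\EE\|\xi_n\|^8<\infty.
\end{equation}
To see this, expand $\|\sum_i(K-f_{X_i})\|^8$ into products of four inner
products. A product in which some index occurs exactly once has mean zero. There
are $O(n^4)$ other products, each with mean at most $\EE\|K-f_X\|^8$ by
H\"older's inequality.

\begin{Lemma}\label{L2}
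There are constants $D,C_1,C_2,\dots$ such that, for all $t>0$, $h\in H$, and
integers $k\ge1$,
\[
\la e^{tK/4}\ra_{t,h}\le De^{2\|h\|^2},\qquad
\la(tK)^{k/2}\ra_{t,h}\le C_k(1+\|h\|)^k.
\]
\end{Lemma}

\noindent(Proof) By (\ref{eq:key}), $|\sqrt t\,h|\le tK/4+\|h\|^2$. Using this
in the numerator and in the denominator gives
\[
\la e^{tK/4}\ra_{t,h}\le e^{2\|h\|^2}\frac{Z(t/2)}{Z(5t/4)}.
\]
By (\ref{eq:Z}), the ratio has a finite supremum $D$ over $t>0$. The function
$(\log y)^{k/2}$ is concave for $y\ge e^k$. Jensen's inequality with
$y=e^{k+tK/4}$ therefore gives
$\la(k+tK/4)^{k/2}\ra_{t,h}\le(k+\log D+2\|h\|^2)^{k/2}$. (Q.E.D.)

\subsection{Functional Cumulants}

\noindent{\bf Definition.} Put $F_x(\alpha)=\log\EE_w[e^{-\alpha f_x(w)}]$. The
generating function and the functional cumulants of \cite{W} are
\[
F(\alpha)=\frac1n\sum_{i=1}^n\log\EE_w[p(X_i|w)^\alpha]
=-\alpha L_n+\frac1n\sum_{i=1}^nF_{X_i}(\alpha),\qquad Y_k(n)=F^{(k)}(0).
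\]
In particular, $F(0)=0$ and $Y_2(n)=V(n)/n$.

\begin{Lemma}\label{L3}
For $k=2,3,4$, the suprema of $|F^{(k)}(\alpha)|$ and of $|F_X^{(k)}(\alpha)|$
over $|\alpha|\le1+\beta$ are $O_1(n^{-k/2})$.
\end{Lemma}

\noindent(Proof) By (\ref{eq:post}), $F_x^{(k)}(\alpha)$ is the $k$th cumulant
of $-f_x$ under $\la\,\cdot\,\ra_{t,h}$, where $t=\beta n$ and
$h=\xi_n-\alpha f_x/\sqrt t$. By H\"older's inequality, a $k$th cumulant is
bounded by a constant times the $k$th absolute moment. Lemmas \ref{L1} and
\ref{L2} thus give, for $|\alpha|\le1+\beta$,
\begin{equation}\label{eq:cum}
|F_x^{(k)}(\alpha)|\le C\|f_x\|^k\la K^{k/2}\ra_{t,h}
\le\frac C{n^{k/2}}\|f_x\|^k\Bigl(1+\|\xi_n\|+\frac{\|f_x\|}{\sqrt n}\Bigr)^k.
\end{equation}
This is at most $Cn^{-k/2}(1+\|\xi_n\|^8+\|f_x\|^8)$. Take $x=X_i$ or $x=X$, and
use (\ref{eq:xi}). (Q.E.D.)

\subsection{Bayes Cross-validation and WAIC}

\begin{Theorem}[{\cite[Theorem 1]{W}}]\label{T1}
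For every $0<\beta<\infty$,
\begin{align*}
C_vL(n)&=-Y_1(n)+\frac{2\beta-1}2Y_2(n)
-\frac{3\beta^2-3\beta+1}6Y_3(n)+O_1(n^{-2}),\\
\WAIC(n)&=-Y_1(n)+\frac{2\beta-1}2Y_2(n)-\frac16Y_3(n)+O_1(n^{-2}).
\end{align*}
\end{Theorem}

\noindent(Proof) By (\ref{eq:loo}) and the definitions,
\[
C_vL(n)=F(-\beta)-F(1-\beta),\qquad\WAIC(n)=-F(1)+\beta Y_2(n).
\]
By Taylor's theorem and Lemma \ref{L3},
$F(\alpha)=\sum_{k=1}^3\alpha^kY_k(n)/k!+O_1(n^{-2})$ for $|\alpha|\le1+\beta$.
Substitute $\alpha=-\beta$, $1-\beta$, and $1$. (Q.E.D.)

\medskip
Subtracting the two expansions and using $Y_3(n)=O_1(n^{-3/2})$ gives the
equivalence.

\begin{Corollary}\label{C1}
We have $C_vL(n)-\WAIC(n)=\frac12(\beta-\beta^2)Y_3(n)+O_1(n^{-2})$. The
difference is $O_1(n^{-3/2})$ for every $\beta$, and $O_1(n^{-2})$ for
$\beta=1$.
\end{Corollary}

\subsection{Generalization Error and Cross-validation Error}

Both errors will be expressed through three nonrandom functions on $H$,
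\[
a_t(h)=\la tK\ra_{t,h},\qquad b_t(h)=\la\sqrt t\,h\ra_{t,h},\qquad
v_t(h)=t\,\EE_X\bigl[\la f_X^2\ra_{t,h}-\la f_X\ra_{t,h}^2\bigr].
\]
By Lemmas \ref{L1} and \ref{L2},
\begin{equation}\label{eq:growth}
a_t(h)+|b_t(h)|+v_t(h)\le C(1+\|h\|)^2.
\end{equation}

\begin{Lemma}\label{L4}
On each ball of $H$, the functions $a_t,b_t,v_t$ are Lipschitz, uniformly in
$t$. As $t\to\infty$, they converge pointwise to functions $a,b,v$, and
\[
2a(h)-b(h)=2\lambda\qquad(h\in H).
\]
\end{Lemma}

\noindent(Proof) Let $P$ be one of $1$, $tK$, $\sqrt t\,g$, $tg^2$, with
$g\in H$. The derivative of $h\mapsto\la P\ra_{t,h}$ in a direction $e$ is the
covariance of $P$ and $\sqrt t\,e$. By (\ref{eq:key}), its absolute value is at
most $\|e\|\la P^2\ra_{t,h}^{1/2}\la tK\ra_{t,h}^{1/2}$. By Lemma \ref{L2}, the
means of $tK$, $\sqrt t\,g$, and $tg^2$ are therefore bounded and Lipschitz on a
ball, with constants $C$, $C\|g\|$, and $C\|g\|^2$, respectively. The first
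assertion follows, because the second of these means is linear in $g$ and
$\EE\|f_X\|^2<\infty$.

Now fix $g$ and $h$, and expand
\begin{equation}\label{eq:series}
\frac{Z(t,h)}{Z(t)}\,\la P\ra_{t,h}
=\sum_{j=0}^\infty\frac{\la P\,(\sqrt t\,h)^j\ra_{t,0}}{j!}.
\end{equation}
We have $|P|\le Ce^{tK/8}$ and
\[
\frac{|\sqrt t\,h|^j}{j!}\le2^{-j}e^{2\sqrt t\,|h|}
\le2^{-j}e^{tK/8+8\|h\|^2}.
\]
By Lemma \ref{L2}, the $j$th term of (\ref{eq:series}) is thus bounded by
$C2^{-j}$, with $C$ independent of $t$ and $j$. This term is also a power of $t$
times a ratio of two integrals of the kind in (A). Hence it either tends to zero
or is asymptotic to a nonzero multiple of $t^\sigma(\log t)^l$ for some
$\sigma,l$. Being bounded, it converges. So the sum (\ref{eq:series}) converges
as $t\to\infty$.

For $P=1$, this says that $Z(t,h)/Z(t)$ has a limit. The limit is positive,
since Jensen's inequality gives
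$Z(t,h)/Z(t)\ge\exp\la\sqrt t\,h\ra_{t,0}\ge e^{-C_1\|h\|}$. Consequently every
$\la P\ra_{t,h}$ converges. This proves the convergence of $a_t(h)$ and
$b_t(h)$. That of $v_t(h)$ follows by dominated convergence, with dominating
function $C\|f_X\|^2$.

Finally, by (\ref{eq:Z}) and the limit just found, and by direct
differentiation,
\[
\frac{\log Z(t,h)}{\log t}\to-\lambda,\qquad
\frac{d\log Z(t,h)}{d\log t}=-a_t(h)+\frac{b_t(h)}2\to-a(h)+\frac{b(h)}2.
\]
The two limits agree by l'H\^opital's rule. (Q.E.D.)

\begin{Theorem}[{\cite[Theorem 2]{W}}]\label{T2}
For every $0<\beta<\infty$, the singular fluctuation
$\nu=\lim_{n\to\infty}\frac\beta2\EE[V(n)]$ exists, and
\begin{gather}
\lim_{n\to\infty}n\EE[C_v(n)]=\lim_{n\to\infty}n\EE[B_g(n)]
=\frac{\lambda-\nu}\beta+\nu,\label{eq:mean}\\
B_g(n)+C_v(n)=(\beta-1)\frac{V(n)}n+\frac{2\lambda}{\beta n}+o_1(1/n).
\label{eq:sum}
\end{gather}
For $\beta=1$, the sum is $2\lambda/n+o_1(1/n)$.
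\end{Theorem}

\noindent(Proof) Throughout, $t=\beta n$ and $a_t,b_t,v_t$ are evaluated at
$\xi_n$. By (C), $\xi_n$ converges in law to some $\xi$. By Lemma \ref{L4} and
(C) again, $(a_t,b_t,v_t)$ converges in law to $(a(\xi),b(\xi),v(\xi))$. It is
bounded in $L^2$ by (\ref{eq:xi}) and (\ref{eq:growth}). Hence its mean
converges, and
\begin{equation}\label{eq:ab}
2a_t-b_t=2\lambda+o_1(1).
\end{equation}

Expand $B_g(n)=-\EE_XF_X(1)$ to second order by Lemma \ref{L3}, and use Theorem
\ref{T1} for $C_v(n)$. Since $-Y_1(n)-L_n=(a_t-b_t)/t$ by (\ref{eq:post}), we
obtain
\begin{align}
nB_g(n)&=\frac{a_t}\beta-\frac{v_t}{2\beta}+O_1(n^{-1/2}),\label{eq:Bg}\\
nC_v(n)&=\frac{a_t-b_t}\beta+\Bigl(\beta-\frac12\Bigr)V(n)+O_1(n^{-1/2}).
\label{eq:Cv}
\end{align}

To compare $V(n)$ with $v_t$, consider the element
\[
S_n=\frac1n\sum_{i=1}^nf_{X_i}\otimes f_{X_i}-\EE[f_X\otimes f_X]
\]
of the Hilbert space $H\otimes H$. Independence gives
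$\EE\|S_n\|^2\le\EE\|f_X\|^4/n$. By (\ref{eq:key}), evaluation at $w$ has norm
at most $\sqrt{K(w)}$ on $H$, so
$|S_n(w,w')|\le\|S_n\|\sqrt{K(w)K(w')}$. With $w,w'$ independent under the
posterior,
\[
|\beta V(n)-v_t|
=t\,\bigl|\EE_w[S_n(w,w)]-\EE_w\EE_{w'}[S_n(w,w')]\bigr|\le2\|S_n\|\,a_t.
\]
The Cauchy--Schwarz inequality now gives
\begin{equation}\label{eq:V}
\beta V(n)=v_t+O_1(n^{-1/2}).
\end{equation}
Adding (\ref{eq:Bg}) and (\ref{eq:Cv}), and using (\ref{eq:ab}) and
(\ref{eq:V}), proves (\ref{eq:sum}).

By (\ref{eq:V}), $\nu$ exists. By (\ref{eq:Bg}), $n\EE[B_g(n)]$ has a limit $B$,
and by (\ref{eq:unbiased}), $n\EE[C_v(n)]$ has the same limit. Taking means in
(\ref{eq:sum}) gives $2B=2(\beta-1)\nu/\beta+2\lambda/\beta$, which is
(\ref{eq:mean}). (Q.E.D.)

\medskip\noindent{\bf Remark.} Corollary \ref{C1} and (\ref{eq:mean}) imply
$\EE[B_gL(n)]=\EE[\WAIC(n)]+o(1/n)$. Thus the asymptotic unbiasedness of WAIC,
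which \cite{W} takes from earlier papers, is also proved here.

\section{Discussion}

\subsection{Comparison with Earlier Proofs}

First, we list what has been removed from the argument of
\cite[Section 4]{States}, on which \cite{W} depends.

That argument begins by discarding the region where $K$ is large, which requires
separate estimates for each error. It then constructs a resolution map $w=g(u)$
and a factorization $f(x,g(u))=a(x,u)u^k$ in each chart. The factorization is
needed to extend the empirical process, divided by $\sqrt K$, across the zeros
of $K$. We never extend this quotient. The undivided sum $\xi_n$ obeys the
ordinary Hilbert space central limit theorem, and (\ref{eq:key}) holds on all of
$W$.

The posterior moment bounds of \cite{States} involve derivatives of the
empirical process in each chart. They are replaced by Lemma \ref{L2}. The limit
theorems require an explicit limiting posterior on the resolved manifold and an
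estimate of the error in passing to it. They are replaced by Lemma \ref{L4},
which computes no limit except $2a-b$. We also need no Gaussian integration by
parts, and we treat the realizable and unrealizable cases together.

\subsection{Related Ideas}

Second, we record the origins of the ingredients. Identity (\ref{eq:ab}) is
Theorem 3 of \cite{States}; in \cite{Survey} the corresponding identity comes
from integration by parts in the limiting posterior. Relation
(\ref{eq:unbiased}) is in \cite{W}. As we recall, Watanabe's later textbook
treatment \cite{Book18} also uses it to relate limiting means, and we claim no
novelty for that step.

The closedness of ideals of analytic germs, which underlies Lemma \ref{L1}, is
classical and goes back to Cartan \cite{Cartan}. Lin \cite{Lin} uses ideals to
compute $\lambda$ when $K$ is comparable to a finite sum of squares. Bounding a
ratio of prior masses in order to avoid a logarithmic loss, as Lemma \ref{L2}
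does, is familiar from posterior contraction theory \cite{GGV}.

Wang and Yang \cite{WY} also reduce a singular posterior to a deterministic
Laplace integral. They use PAC-Bayes inequalities under an exponential moment
condition and obtain a risk bound of order $(\log n)/n$, whereas Theorem
\ref{T1} calls for higher moments without the logarithm. Bhattacharya, Pati, and
Plummer \cite{BPP} give probabilistic bounds on the marginal likelihood for
models already in normal crossing form.

\subsection{Role of the Assumptions}

Finally, we note what the proof still needs. The standard proof of (A) uses
Hironaka's theorem, as does the continuation of the zeta function by which
$\lambda$ is defined. We do not claim to remove that dependence. However, (A)
concerns only the fixed functions $K$, $\varphi$, and $\psi$, and we require no
uniformity in $\psi$.

Theorem \ref{T1} uses (A) only through $\sup_tZ(t)/Z(2t)<\infty$, so it holds
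for every prior with this property, analytic or not. If $O_p$ remainders
suffice, it also holds with $s\ge4$ in place of $s\ge8$. Indeed, $\|\xi_n\|$ and
$\max_i\|f_{X_i}\|/\sqrt n$ have bounded second moments, so averaging
(\ref{eq:cum}) over $x=X_1,\dots,X_n$ requires only $\EE\|f_X\|^4<\infty$.

\section{Conclusion}

We have reproved both theorems of \cite{W} for every inverse temperature, with
remainders controlled in mean. The equivalence of cross-validation and WAIC
follows from the inequality $|h|\le\|h\|\sqrt K$ and a doubling bound for
$Z(t)$. The relation with the generalization error follows by differentiating
$\log Z(t,h)$ with respect to $\log t$.

\end{document}
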